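# Exact Conditions on Nonincreasing Step Sizes for Convergence of the Fixed Point Quasiconvex Subgradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed point quasiconvex subgradient method of Hishinuma and Iiduka minimizes a quasiconvex functional over the fixed point set of a firmly nonexpansive mapping. Its whole sequence is known to converge in finite dimensions when the solution is unique. We examine how far uniqueness can be removed when the iterates are kept in a bounded set and the diminishing step sizes $v_k$ are prescribed.

Suppose that the mapping satisfies a growth condition of order $p+1$ and that the slices of the objective approach the solutions at a Hölder rate $\beta$. For nonincreasing step sizes, we find the necessary and sufficient condition for weak convergence on all such problems. It is $\sum_k v_k^{1+1/p}<\infty$ if $\beta=1$. If $\beta<1$, it is
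$$\sum_j\max\left\{k\,v_k^{1+\beta/p}:2^{2^j}\le k<2^{2^{j+1}}\right\}<\infty .$$
For semialgebraic problems in which no solution is an unconstrained local minimizer, the corresponding condition is $\sum_kv_k^t<\infty$ for every $t>1$. Without regularity of the slices, every prescribed diminishing rule fails on some planar problem from all infeasible initial points, even when the objective is Lipschitz and the mapping is the metric projection onto a half-plane.

## 1 Introduction

This paper studies the minimization of a quasiconvex functional $f$ over the fixed points of a firmly nonexpansive mapping $T$ that lie in a closed convex set $D$. Ratios are typical objectives of this kind, and $T$ describes constraints whose metric projection is expensive. Such a problem may have many solutions. We ask whether the iterates of a subgradient method then settle on one of them.

Kiwiel [12] analyzed the method that steps along a unit normal to a slice of $f$ and then projects onto the constraint set. For nonsummable, square-summable step sizes, and under mild regularity conditions, its iterates converge weakly to a solution. Uniqueness is not needed.

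Hishinuma and Iiduka [11] replaced the projection with a Krasnosel'skiĭ–Mann step for $T$. For diminishing step sizes, bounded iterates and a Hölder condition on $f$, they proved that a subsequence converges weakly to a solution. They obtained convergence of the whole sequence when the space is finite-dimensional and the solution is unique [11, Theorem 3.2]. Their iterates can be infeasible, and their basic estimate [11, Lemma 3.1] applies only when $f(x_k)$ exceeds the optimal value. At other iterates, the subgradient step can point away from a solution.

The same difficulty occurs in convex hierarchical optimization. There it is handled by summability conditions that link the step sizes to the growth of the constraint [2, 3, 9]. Such conditions also underlie the convergence of the iterates of recent accelerated methods [8, Theorem 3.13]. For growth of order $p+1$ and parameters $k^{-b}$, they hold when $b>p/(p+1)$ [7, Section 1.3]. These are sufficient conditions, and they concern convex objectives or monotone operators. For unconstrained semialgebraic problems, Lai and Song proved convergence of bounded subgradient sequences with step sizes $1/k$; see [10, Section 4.2]. In the negative direction, Bolte and Pauwels [6] obtained many counterexamples in smooth convex optimization by prescribing nested sublevel sets. Our planar examples also start from that idea.

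We make three contributions. Throughout, $D$ is bounded and the parameters of the method are prescribed in advance. The examples may depend on these parameters.

The first is an exact condition on nonincreasing step sizes for weak convergence on a class described by two exponents (Theorem 3.1). The exponent $p$ measures the growth of $\mathrm{Id}-T$, and $\beta$ measures the regularity of the slices of $f$. For $v_k=k^{-b}$, the condition is $b>p/(p+\beta)$. When $\beta=1$, the familiar summability condition turns out to be necessary. When $\beta<1$, its natural extension $\sum_kv_k^{1+\beta/p}<\infty$ is not necessary, and the true boundary involves $\log\log k$.

The second is the exact condition on nonincreasing step sizes for semialgebraic problems in which no solution is a local minimizer of $f$ (Theorem 3.2). Among the rules $k^{-b}$ with $0<b\le1$, only $1/k$ always converges. Each of the others fails on a problem in $\mathbb R^3$ with a linear objective (Theorem 4.2).

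The third shows that regularity of $T$ alone cannot replace uniqueness (Theorem 4.1). Every diminishing rule fails on some planar problem with a Lipschitz objective, from every infeasible initial point, although $T$ is the projection onto a half-plane.

Section 2 defines the problem classes. Section 3 states the step-size conditions and proves their sufficiency. Section 4 constructs the examples, and Section 5 concludes. Auxiliary proofs are collected in the Appendices.

## 2 Mathematical Preliminaries

We work with the following problem.

**Problem 2.1.** Let $H$ be a real Hilbert space, $f:H\to\mathbb R$ continuous and quasiconvex, and $T:H\to H$ firmly nonexpansive. Let $D\subset H$ be bounded, closed and convex, with $C:=\operatorname{Fix}(T)\cap D\ne\emptyset$. The task is to
$$\text{minimize } f(x)\quad\text{subject to } x\in C .$$

The optimal value and the solution set are denoted by $f_\star$ and $X^\star$. The latter is nonempty because $C$ is weakly compact and $f$ is weakly lower semicontinuous. Boundedness of $D$ is the device suggested in [11] for keeping the iterates bounded.

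We write $\mathbf B$ for the closed unit ball, $P_S$ for the metric projection onto $S$, and $y_+:=\max\{y,0\}$. We set $d(x):=\operatorname{dist}(x,C)$, and the distance to the empty set is $+\infty$. The slices and the subdifferential of $f$ are
$$\operatorname{lev}_{<\xi}f:=\{w:f(w)<\xi\},\qquad \partial^\star f(x):=\{g:\langle g,w-x\rangle\le0\ \text{ for all } w\in\operatorname{lev}_{<f(x)}f\}.$$
Firm nonexpansivity of $T$ is equivalent to nonexpansivity of $2T-\mathrm{Id}$. It implies
$$\|x-T(x)\|^2\le\langle x-T(x),x-u\rangle\qquad(x\in H,\ u\in\operatorname{Fix}(T)).\tag{1}$$

**Definition 2.1.** Let $p\ge1$ and $0<\beta\le1$. Problem 2.1 is of *type $(p,\beta)$* if the following hold.

- **(G)** There is $\mu>0$ such that $\langle x-T(x),x-P_C(x)\rangle\ge\mu\, d(x)^{p+1}$ for all $x\in D$.
- **(L)** For each $x^\star\in X^\star$, there are $M,\delta>0$ such that
$$\operatorname{dist}(x^\star,\operatorname{lev}_{<f(x)}f)\le M\,d(x)^\beta\qquad(x\in D,\ d(x)\le\delta).$$

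Like the algorithm, condition (L) depends on $f$ only through its slices.

We call $u$ a *descent direction* at $x^\star\in X^\star$ if $f(x^\star+tu)\le f_\star-t$ for all small $t>0$. We call the problem *semialgebraic* if $H=\mathbb R^n$ and $f$, $T$ and $D$ are semialgebraic. The next proposition, proved in Appendix A, relates Definition 2.1 to common assumptions.

**Proposition 2.1.**

1. If $d(x)\le\kappa\|x-T(x)\|$ on $D$ for some $\kappa>0$, then (G) holds with $p=1$.
2. If $f$ is $\beta$-Hölder continuous on $D$ and every solution has a descent direction, then (L) holds.
3. Every solution has a descent direction if $\inf_Hf<f_\star$ and $f=f_1/f_2$, where $f_2$ is positive and continuous and $f_1-f_\star f_2$ is convex. The choice $f_2=1$ covers convex objectives.
4. A semialgebraic problem in which no solution is a local minimizer of $f$ on $H$ is of type $(p,\beta)$ for some $p$ and $\beta$.

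We also need two known results.

**Proposition 2.2** (Opial's lemma [4, Lemma 2.47]). Let $S\subset H$ be nonempty. If $\|x_k-u\|$ converges for each $u\in S$ and all weak sequential cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$.

**Proposition 2.3** (Kirszbraun's theorem and [1, Theorem A]). A nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. If the mapping is semialgebraic, the extension can be chosen semialgebraic.

## 3 Convergence without Uniqueness of the Solution

The method under study is the following.

**Algorithm 1** ([11, Algorithm 1]). Choose $x_1\in D$. For $k=1,2,\dots$, choose $g_k\in\partial^\star f(x_k)$ with $\|g_k\|=1$ and set
$$x_{k+1}:=P_D\big(\alpha_kx_k+(1-\alpha_k)T(x_k-v_kg_k)\big).$$

A *run* is a sequence generated from any initial point with any admissible subgradients. For a run, we write $d_k:=d(x_k)$. The following assumption is in force in the rest of the paper.

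**Assumption 3.1.** The parameters satisfy $v_k>0$, $v_k\to0$, $\sum_kv_k=\infty$, and $0<\inf_k\alpha_k\le\sup_k\alpha_k<1$.

Three lemmas describe the basic behavior of a run. Their proofs are in Appendix B.

**Lemma 3.1.** For every $u\in C$, we have $\|x_{k+1}-u\|\le\|x_k-u\|+v_k$ and
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2+2v_k\operatorname{dist}(u,\operatorname{lev}_{<f(x_k)}f)+v_k^2 .$$

**Lemma 3.2.** Suppose that (G) holds.

1. If $\{v_k\}$ is nonincreasing, then $d_k=O\big((v_{\lceil k/2\rceil}+1/k)^{1/p}\big)$.
2. If $\gamma>0$ and $\sum_kv_k^{1+\gamma/p}<\infty$, then $\sum_kd_k^{p+\gamma}<\infty$ and $\sum_kv_kd_k^\gamma<\infty$.

**Lemma 3.3.** Suppose that $\sum_kv_k^2<\infty$, that $d_k\to0$, and that $\|x_k-x^\star\|$ converges for every $x^\star\in X^\star$. Then $\{x_k\}$ converges weakly to a solution.

### 3.1 Problems of type $(p,\beta)$

Put $N_j:=2^{2^j}$ for $j\ge0$, and consider the condition
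$$\begin{cases}\displaystyle\sum_{k=1}^\infty v_k^{1+1/p}<\infty&\text{if }\beta=1,\\[3mm]\displaystyle\sum_{j=0}^\infty E_j<\infty,\quad\text{where } E_j:=\max_{N_j\le k<N_{j+1}}k\,v_k^{1+\beta/p},&\text{if }\beta<1.\end{cases}\tag{S}$$

**Theorem 3.1.** Let $p\ge1$ and $0<\beta\le1$, and let $\{v_k\}$ be nonincreasing.

1. If (S) holds, every run on every problem of type $(p,\beta)$ converges weakly to a solution.
2. If (S) fails, there is a problem of type $(p,\beta)$ in $\mathbb R^2$ such that $X^\star$ is a nondegenerate segment and every run has all of $X^\star$ as its cluster set. Its objective is $\beta$-Hölder continuous on $\mathbb R^2$ and has a descent direction at every solution.

For $v_k=k^{-b}$ with $0<b\le1$, condition (S) means $b>p/(p+\beta)$. The two cases differ at the critical exponent. If $\beta=1$ and $v_k^{1+1/p}=1/(k(\log k)^c)$ for large $k$, then (S) means $c>1$. If $\beta<1$, it is the rule
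$$v_k^{1+\beta/p}=\frac1{k(\log\log k)^c}$$
for which (S) means $c>1$, although $\sum_kv_k^{1+\beta/p}$ diverges for every $c$.

For $\beta=1$, the proof of part 1 is the usual summability argument, as in [2, 3, 9]. For $\beta<1$, we exploit the nesting of the slices. We also use an earlier iterate as a comparison point, a device familiar from last-iterate analysis [13]. Part 2 is proved in Section 4.2.

*Proof of Theorem 3.1(1).* Fix $x^\star\in X^\star$.

Suppose first that $\beta=1$. Then $\sum_kv_k^2<\infty$, and Lemma 3.2(2) gives $d_k\to0$ and $\sum_kv_kd_k<\infty$. By (L) and Lemma 3.1, the increases of $\|x_k-x^\star\|^2$ are summable. This sequence therefore converges, and Lemma 3.3 applies.

Now let $\beta<1$. Put $a:=p/(p+\beta)\in(1/2,1)$ and $V_k:=\sum_{i\le k}v_i$.

*Step 1: estimates for $d_k$ and $V_k$.* For $j\ge1$ and $N_j\le k<N_{j+1}$, let
$$e_k:=E_{j-1}+E_j+2^{-j}.$$
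The sequence $\{e_k\}$ is bounded, and $e_k\ge1/\log_2k$. We have $v_i=O(i^{-a})$. We also have $v_i\le(e_k/i)^a$ for $\sqrt k\le i\le k$, because $\sqrt k\ge N_{j-1}$. Hence
$$V_k=O\big(k^{(1-a)/2}+e_k^ak^{1-a}\big)=O(e_k^ak^{1-a}),\qquad v_{\lceil k/2\rceil}+1/k=O\big((e_k/k)^a\big).$$
Since $a\beta/p=1-a$, Lemma 3.2(1) gives $d_k^\beta=O((e_k/k)^{1-a})$. It follows that
$$d_k^\beta V_k=O(e_k),\quad d_k=O(k^{-(1-a)/\beta}),\quad V_k=O(k^{1-a}),\quad\sum_{i\ge k}v_i^2=O(k^{1-2a}).\tag{2}$$
By Lemma 3.3, it remains to prove that $\|x_k-x^\star\|$ converges.

*Step 2: a partition of the indices.* Condition (L) at $x=x^\star$ shows that $x^\star$ lies in the closure of $\operatorname{lev}_{<f_\star}f$. If $f(x_k)\ge f_\star$ for all large $k$, the distance in Lemma 3.1 with $u=x^\star$ is eventually zero, and we are done. So assume that $f(x_k)<f_\star$ infinitely often.

By (L) and $d_k\to0$, there are points $w_k\to x^\star$ with $f(w_k)<f(x_k)$ for large $k$. Thus $\liminf_kf(x_k)\ge f_\star$. Consequently, for each $n$, the minimum of $f(x_k)$ over $k\ge n$ is attained, and only at finitely many indices.

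Fix $\nu\in(1,1/\beta)$, and choose $n_1\ge4$ such that $d_k\le\delta$ for $k\ge n_1$. Given $n_m$, let $i_m$ be the last index that minimizes $f(x_k)$ over $k\ge n_m$, and put $n_{m+1}:=\lceil i_m^\nu\rceil$. Then $n_m\le i_m<n_{m+1}$.

*Step 3: the interval $[n_m,i_m]$.* Here $f(x_k)\ge f(x_{i_m})$, so the slice at $x_k$ contains the slice at $x_{i_m}$. By (L), its distance from $x^\star$ is at most $Md_{i_m}^\beta$. For $n_m\le k\le l\le i_m$, Lemma 3.1 and (2) give
$$\|x_l-x^\star\|^2\le\|x_k-x^\star\|^2+O(e_{i_m})+\sum_{n_m\le i<i_m}v_i^2.\tag{3}$$

*Step 4: the interval $[i_m,n_{m+1}]$.* Write $i:=i_m$ and $u:=P_C(x_i)$. For $k>i$, the point $x_i$ lies in the slice at $x_k$, so this slice is within $d_i$ of $u$. For $i\le k\le n_{m+1}$, Lemma 3.1 and (2) give
$$\|x_k-u\|^2\le(d_i+v_i)^2+2d_iV_{n_{m+1}}+\sum_{l>i}v_l^2=O\big(i^{-(1-a)(1/\beta-\nu)}+i^{1-2a}\big).$$
Both exponents are negative. Since $D$ is bounded, there is $\eta>0$, independent of $m$, such that any two values of $\|x_k-x^\star\|^2$ on this interval differ by $O(i_m^{-\eta})$.

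*Step 5: summation.* Since $i_{m+1}\ge i_m^\nu$, the series $\sum_mi_m^{-\eta}$ converges. For the same reason, each block $[N_j,N_{j+1})$ contains at most $1+1/\log_2\nu$ of the indices $i_m$. Thus (S) implies $\sum_me_{i_m}<\infty$.

By (3) and Step 4, there is a nonnegative summable sequence $\{b_m\}$ such that
$$\|x_l-x^\star\|^2\le\|x_k-x^\star\|^2+\sum_{m'\ge m}b_{m'}\qquad(l\ge k\ge n_m).$$
The limit superior of $\|x_k-x^\star\|^2$ is therefore at most its limit inferior. ∎

### 3.2 Semialgebraic problems

**Theorem 3.2.** Let $\{v_k\}$ be nonincreasing. The following are equivalent.

1. $\sum_kv_k^t<\infty$ for every $t>1$.
2. Every run converges to a solution on every semialgebraic problem in which no solution is a local minimizer of $f$ on $H$.

Some restriction on $f$ is needed in statement 2. For a constant objective, every unit vector is an admissible subgradient.

*Proof that 1 implies 2.* Monotonicity gives $kv_k^t\le\sum_iv_i^t$, so $v_k=O(k^{-1/t})$ for every $t>1$. Hence (S) holds for all $p$ and $\beta$. Apply Proposition 2.1(4) and Theorem 3.1(1). ∎

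The converse is proved in Section 4.4.

## 4 Examples of Nonconvergence

All examples in this section are finite-dimensional and have globally Hölder continuous objectives. They satisfy every hypothesis of [11, Theorem 3.2] except uniqueness.

The following lemma, proved in Appendix C, bounds the infeasibility of their iterates from below.

**Lemma 4.1.** Let $\{v_k\}$ be nonincreasing and $p\ge1$. Let $\varphi$ be $1$-Lipschitz on $[-1,1+v_1]$ with $0\le\varphi(y)\le2^{-p-2}y_+^p$. Suppose that $y_1\in[-1,1]$, $c_k\in[1/2,1]$, and
$$y_{k+1}=P_{[-1,1]}\big(y_k+(1-\alpha_k)(c_kv_k-\varphi(y_k+c_kv_k))\big).\tag{4}$$
Then $y_k\ge v_k^{1/p}$ for all large $k$.

### 4.1 A family of planar problems

Write $x=(z,y)\in\mathbb R^2$, and set
$$D:=[-1,1]^2,\qquad T(z,y):=(z,y-\varphi(y)).$$
Here $\varphi$ is nondecreasing, $1$-Lipschitz, zero for $y\le0$ and positive for $y>0$. Then $T$ is firmly nonexpansive and $C=[-1,1]\times[-1,0]$.

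The objective is built from an increasing homeomorphism $\chi$ of $\mathbb R$ with $\chi(0)=0$, signs $\sigma_j\in\{-1,1\}$, and positive numbers $\tau_j$ satisfying
$$\tau_1\le1,\qquad4\tau_{j+1}\le\min\{\tau_j,\chi(4\tau_j)\}\quad(j\ge1).\tag{5}$$
Define
$$\ell_j(z,s):=\min\{s,4\tau_j\}-\tau_j(2+\sigma_jz),\qquad h(z,s):=\chi(s)+\sup_j\ell_j(z,s).$$
The function $h$ is convex and $1$-Lipschitz in $z$. For each $z$, it is an increasing homeomorphism of $\mathbb R$ in $s$. Let $s(z,y)$ be the solution of $h(z,s)=y$, and put
$$f(z,y):=-s(z,y).$$
We call $j$ *active* at $(z,y)$ if it attains the supremum at $(z,s(z,y))$.

**Lemma 4.2.** The functional $f$ is continuous, quasiconvex and strictly decreasing in $y$. The composition $\chi\circ s$ is Lipschitz, $f_\star=0$, and $X^\star=[-1,1]\times\{0\}$. Every unit subgradient has the form
$$g=-c\,(\theta,1),\qquad|\theta|\le1,\quad c\in[1/2,1].$$
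If $|z|\le1$ and $y>0$, the following also hold at $(z,y)$.

1. $\theta$ lies in the convex hull of $\{\sigma_j\tau_j:j\text{ active}\}$.
2. If $y\le\chi(\tau_J)$, every active index exceeds $J$.
3. If $y\ge2\chi(4\tau_J)$, no active index exceeds $J$.

*Proof.* If $s=s(z,y)\ge s'=s(z',y')$, then
$$y-y'=h(z,s)-h(z',s')\ge\chi(s)-\chi(s')-|z-z'|.$$
Thus $\chi\circ s$ is Lipschitz and $f$ is continuous. Strict decrease in $y$ is immediate from the definition.

The slice $\operatorname{lev}_{<-s}f$ is the strict epigraph of the finite convex function $h(\cdot,s)$. Hence $f$ is quasiconvex, and its unit subgradients are $-(\theta,1)/\sqrt{1+\theta^2}$ with $-\theta\in\partial_zh(z,s)\subset[-1,1]$. For $|z|\le1$ we have $h(z,0)=0$, which identifies $f_\star$ and $X^\star$.

Let $|z|\le1$ and $y>0$, so that $s>0$. For large $j$, we have $\ell_j(z,s)=\tau_j(2-\sigma_jz)$. These terms are positive and tend to zero uniformly near $z$. The supremum is therefore positive and is locally a maximum of finitely many affine functions of $z$. This proves 1.

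If $y\le\chi(\tau_J)$, positivity of the supremum gives $s<\tau_J$. Then $\ell_j\le s-\tau_j<0$ for $j\le J$, which proves 2.

Finally, suppose that $y\ge2\chi(4\tau_J)$ and that some $j>J$ is active. Since $\ell_j\le3\tau_j$, (5) gives $\chi(s)=y-\ell_j>\chi(4\tau_J)$. Thus $s>4\tau_J$, and so $\ell_J\ge\tau_J>3\tau_j\ge\ell_j$. This contradiction proves 3. ∎

For a run $x_k=(z_k,y_k)$ with $g_k=-c_k(\theta_k,1)$, the second coordinate obeys (4), and the first obeys
$$z_{k+1}=P_{[-1,1]}\big(z_k+(1-\alpha_k)v_kc_k\theta_k\big).\tag{6}$$
For $y>0$, let
$$J(y):=\min\{j:2\chi(4\tau_j)\le y\},\qquad\tau(y):=\tau_{J(y)}.$$
These quantities do not depend on the signs.

**Lemma 4.3.** Let $\{\underline y_k\}$ and $\{\overline y_k\}$ be positive sequences tending to zero, and suppose that
$$\sum_kv_k\,\tau(\underline y_k)=\infty.\tag{7}$$
Then the signs can be chosen so that every run satisfying $\underline y_k\le y_k\le\overline y_k$ for all large $k$ has cluster set $X^\star$.

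*Proof.* Put $J_0:=1$ and $\sigma_1:=1$. Given $J_{n-1}$, use (7) to choose a finite interval of indices $I_n$, later than the previous intervals, such that
$$\overline y_k\le\chi(\tau_{J_{n-1}})\quad(k\in I_n),\qquad\sum_{k\in I_n}(1-\alpha_k)v_k\tau(\underline y_k)\ge4.$$
Choose $J_n>J_{n-1}$ with $J_n\ge J(\underline y_k)$ for all $k\in I_n$. Set $\sigma_j:=(-1)^n$ for $J_{n-1}<j\le J_n$.

Consider a run as in the statement and a large $n$. For $k\in I_n$, Lemma 4.2 shows that every active index lies in $(J_{n-1},J(\underline y_k)]$. Hence $(-1)^n\theta_k\ge\tau(\underline y_k)$.

All increments in (6) on $I_n$ therefore have sign $(-1)^n$, and their total length before projection is at least $2$. So the first coordinate equals $(-1)^n$ after these steps. Since $|z_{k+1}-z_k|\le v_k\to0$ and $y_k\to0$, the cluster set is $X^\star$. ∎

### 4.2 Necessity of condition (S)

*Proof of Theorem 3.1(2).* Take
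$$\varphi(y):=\frac{\min\{y_+,1\}^p}{p\,2^{p+2}},\qquad\chi(s):=\operatorname{sgn}(s)|s|^{1/\beta}.$$
Condition (G) holds because $d(z,y)=y_+$ on $D$. Since $\chi^{-1}$ is $\beta$-Hölder continuous on $\mathbb R$, Lemma 4.2 shows that $f$ is $\beta$-Hölder continuous on $\mathbb R^2$.

For $|z|\le1$ and $0<s\le1$, we have $h(z,s)\le2s$, and hence $f(z,2s)\le-s$. Thus $(0,2)$ is a descent direction at every solution. By Proposition 2.1(2), the problem is of type $(p,\beta)$.

Whatever the signs, Lemmas 4.1 and 3.2(1) show that every run eventually satisfies
$$\underline y_k:=v_k^{1/p}\le y_k\le\overline y_k:=(v_{\lceil k/2\rceil}+1/k)^{1/(2p)}.$$
By Lemma 4.3, it suffices to find numbers $\tau_j$ satisfying (5) and (7).

*The case $\beta=1$.* Take $\tau_j:=4^{-j}$, which satisfies (5). Then $\tau(y)\ge y/32$ for $0<y\le1$. Hence (7) follows from $\sum_kv_k^{1+1/p}=\infty$.

*The case $\beta<1$.* Put $a:=p/(p+\beta)$ and $F_j:=\min\{E_j,1\}$, so that $\sum_jF_j=\infty$. Let $k_j$ attain the maximum defining $E_j$, and set
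$$t_j:=\tfrac18(F_j/k_j)^{1-a}.$$
Since $v_{k_j}\ge(F_j/k_j)^a$ and $(1-a)/\beta=a/p$, we have
$$2\chi(4t_j)\le(F_j/k_j)^{a/p}\le v_{k_j}^{1/p}.\tag{8}$$

Discard the indices with $F_j<2^{-j}$, which leaves the series divergent. For the remaining indices, $N_j^{-3}\le F_j/k_j\le N_j^{-1}$. Choose an integer $m\ge2$ with $2^m>3/\beta$, and keep only one residue class modulo $m$ on which the series still diverges.

If $j<j'$ are consecutive retained indices, then
$$t_{j'}\le\tfrac18N_j^{-2^m(1-a)},\qquad t_j\ge\tfrac18N_j^{-3(1-a)}.$$
Thus $t_{j'}=o(t_j^{1/\beta})$. After discarding finitely many more indices, the retained numbers $t_j$ form a sequence $\tau_1,\tau_2,\dots$ satisfying (5).

For a retained $j$ and $k_j/2<k\le k_j$, monotonicity and (8) give $\tau(\underline y_k)\ge t_j$. Therefore
$$\sum_{k_j/2<k\le k_j}v_k\tau(\underline y_k)\ge\frac{k_j}2\Big(\frac{F_j}{k_j}\Big)^at_j=\frac{F_j}{16}.$$
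These ranges of $k$ are disjoint because $m\ge2$. Summing over the retained indices proves (7). ∎

### 4.3 The case of a metric projection

The next theorem does not require monotone step sizes.

**Theorem 4.1.** Let $D=[-1,1]^2$, and let $T$ be the metric projection onto $\{(z,y):y\le0\}$. For any parameters satisfying Assumption 3.1, there is a Lipschitz quasiconvex objective on $\mathbb R^2$ without local minimizers such that $X^\star=[-1,1]\times\{0\}$ and the following hold.

1. Every run from an infeasible initial point has cluster set $X^\star$.
2. If $\sum_kv_k^2<\infty$, every run from a feasible initial point converges to a solution.

*Proof.* Here $\varphi(y)=y_+$. If $y_1>0$, then (4) gives $y_k=y_1\pi_k$, where $\pi_k:=\prod_{i<k}\alpha_i$. For large $k$, this lies between $\underline y_k:=\pi_k/k$ and $\overline y_k:=k\pi_k$. Both sequences tend to zero, and the first is strictly decreasing.

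Put $\tau_1:=1$ and $k_0:=0$. Given $\tau_j$, choose $k_j>k_{j-1}$ such that $\tau_j\sum_{k_{j-1}<k\le k_j}v_k\ge1$. Then set
$$\eta_j:=\underline y_{k_j}/2,\qquad\tau_{j+1}:=\tfrac14\min\{\tau_j,\eta_j\}.$$
Both $\tau_j$ and $\eta_j$ decrease strictly to zero. Hence there is an increasing homeomorphism $\chi$ with $\chi(0)=0$ and $\chi(4\tau_j)=\eta_j$.

Condition (5) holds. Moreover, $\tau(\underline y_k)\ge\tau_j$ for $k\le k_j$, which gives (7). Choose the signs by Lemma 4.3, and take $-\chi\circ s$ as the objective. It has the same slices, subgradients and solutions as $-s$. It is Lipschitz and strictly decreasing in $y$. This proves 1.

A run with $y_1\le0$ remains feasible, so its objective values are at least $f_\star$. Each solution lies in the closure of $\operatorname{lev}_{<f_\star}f$. The distance in Lemma 3.1 therefore vanishes for $u\in X^\star$, and Lemma 3.3 proves 2. ∎

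### 4.4 Linear objectives and semialgebraic problems

The planar examples use infinitely many changes of sign. For semialgebraic data, we instead let $T$ rotate the iterates. We add enough damping to make $T$ firmly nonexpansive. The next lemma, proved in Appendix C, shows that the damping can be of higher order than the rotation.

**Lemma 4.4.** Let $p\ge1$, $q>p+1$, $r:=2q-p-1$ and $Y>0$. Let $F:\mathbb R^n\to\mathbb R^n$ be affine with skew-symmetric linear part, and define
$$A(z,y):=\lambda\big(\varepsilon(y^rz+y^qF(z)),\ y^p\big).$$
For every sufficiently small $\varepsilon>0$, and then every sufficiently small $\lambda>0$, the mapping $\mathrm{Id}-2A$ is nonexpansive on $\mathbf B\times[0,Y]$.

Let $\rho:=\inf\{t>0:\sum_kv_k^t<\infty\}\in[1,\infty]$. For $v_k=k^{-b}$, we have $\rho=1/b$.

**Theorem 4.2.** Let $\{v_k\}$ be nonincreasing, let $p\ge1$, and suppose that $1+1/p<\rho<\infty$. There is a problem of type $(p,1)$ in $\mathbb R^2\times\mathbb R$ with a linear objective such that every run starting off the axis $\{0\}\times\mathbb R$ has a nondegenerate circle as its cluster set. If $p$ is rational, the problem can be chosen semialgebraic.

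*Proof.* Choose a rational $q$ with $(p\rho+p+1)/2<q<p\rho$, and put $r:=2q-p-1$. Then
$$q>p+1,\qquad q/p<\rho<r/p.$$
Identify $\mathbb R^2$ with $\mathbb C$. Apply Lemma 4.4 with $F(z):=\mathrm iz$ and $Y:=1+v_1$. Take $\lambda$ so small that also $\lambda\le2^{-p-2}$, $\lambda pY^{p-1}\le1$ and $\lambda\varepsilon Y^r\le1/2$.

Set $A(z,y):=0$ for $y<0$. The mapping $\mathrm{Id}-2A$ is continuous and is nonexpansive on each side of $y=0$. Splitting segments at this plane shows that it is nonexpansive on $\mathbf B\times[-Y,Y]$. Let $S$ be an extension from Proposition 2.3, and put
$$T:=\tfrac12(\mathrm{Id}+S),\qquad D:=\mathbf B\times[-1,1],\qquad f(z,y):=-y.$$
Then $C=\mathbf B\times[-1,0]$ and $X^\star=\mathbf B\times\{0\}$. Condition (G) holds with $\mu=\lambda$, and (L) holds with $\beta=1$ by Proposition 2.1(2). If $p$ is rational, $S$ can be chosen semialgebraic.

The only unit subgradient is $(0,-1)$. Hence $y_k$ obeys (4) with $c_k=1$ and $\varphi(y)=\lambda y_+^p$. Put $u_k:=(y_k+v_k)_+$. Lemma 4.1 gives $v_k^{1/p}\le u_k\le d_k+v_k$ for large $k$. Together with Lemma 3.2(2) for $\gamma=r-p$, this yields
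$$\sum_ku_k^q=\infty,\qquad\sum_ku_k^r<\infty.\tag{9}$$

Before projection onto $D$, the first coordinate is multiplied by
$$\omega_k:=1-(1-\alpha_k)\lambda\varepsilon(u_k^r+\mathrm iu_k^q).$$
Nonexpansivity of $T$ in the variable $z$ gives $|\omega_k|\le1$, so $z_{k+1}=\omega_kz_k$.

We have $|\omega_k|\ge\operatorname{Re}\omega_k\ge1/2$, and $\sum_k(1-\operatorname{Re}\omega_k)<\infty$ by (9). Thus $|z_k|$ has a positive limit whenever $z_1\ne0$.

Each step turns $z_k$ clockwise through an angle between $|\operatorname{Im}\omega_k|$ and $2|\operatorname{Im}\omega_k|$. By (9), these angles tend to zero and have infinite sum. Since $y_k\to0$, the cluster set is a circle. ∎

*Proof that 2 implies 1 in Theorem 3.2.* Suppose that statement 1 fails, so that $\rho>1$. If $\rho<\infty$, apply Theorem 4.2 with a sufficiently large integer $p$.

If $\rho=\infty$, then $\sum_kv_k^3=\infty$. In this case we use the freedom in choosing subgradients. On $[-1,1]\times[-v_1,v_1]$, let
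$$A(z,w):=\lambda\big(\varepsilon(w^4z-w^3),\ w\big).$$
Apply Lemma 4.4 with $(p,q,r)=(1,3,4)$. Use $F=-1$ for $w\ge0$, and use $F=1$ after the reflection $w\mapsto-w$ for $w\le0$. As above, for suitable $\varepsilon$ and $\lambda$, the mapping $\mathrm{Id}-A$ extends to a semialgebraic firmly nonexpansive mapping $T_0$ of $\mathbb R^2$. Define
$$T(z,w,y):=(T_0(z,w),y),\qquad D:=[-1,1]\times\{0\}\times[-1,0],\qquad f(z,w,y):=|w|-y.$$
Here $C=D$, and $f$ has no local minimizer on $\mathbb R^3$.

Start at the origin, and choose $g_k:=(0,-\sigma_k,-1)/\sqrt2$ with $\sigma_k=\pm1$. With $u_k:=v_k/\sqrt2$, the iterates are $(z_k,0,0)$, where
$$z_{k+1}=P_{[-1,1]}\big(z_k+(1-\alpha_k)\lambda\varepsilon u_k^3(\sigma_k-u_kz_k)\big).$$
Since $u_k\to0$ and $\sum_ku_k^3=\infty$, keeping $\sigma_k$ fixed brings $z_k$ to that value in finitely many steps. Reversing the sign each time this happens gives a run that does not converge. ∎

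## 5 Conclusion

For nonincreasing diminishing step sizes and bounded $D$, we found the exact conditions under which the fixed point quasiconvex subgradient method converges throughout two classes of problems. The first class consists of the problems of type $(p,\beta)$. The second consists of the semialgebraic problems whose solutions are not local minimizers of the objective. Without regularity of the slices, no prescribed diminishing rule allows the uniqueness assumption of [11, Theorem 3.2] to be dropped, even when $T$ is a metric projection.

We have not characterized nonmonotone step sizes for the two classes, and our examples do not address step sizes chosen adaptively during the run.

## Appendix A. Proof of Proposition 2.1

Part 1 follows from (1), with $\mu=\kappa^{-2}$.

For part 2, let $L$ be a Hölder constant and $u$ a descent direction at $x^\star$. For $x\in D$, comparison with $P_C(x)$ gives $f(x)\ge f_\star-Ld(x)^\beta$. If $d(x)$ is small, then $f(x^\star+tu)<f(x)$ for every $t$ slightly larger than $Ld(x)^\beta$. Thus (L) holds with $M=L\|u\|$.

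For part 3, choose $w$ with $f(w)<f_\star$. The convex function $\psi:=f_1-f_\star f_2$ satisfies $\psi(x^\star+t(w-x^\star))\le t\psi(w)<0$ for $0<t\le1$. Since $f_2$ is bounded on this segment, a positive multiple of $w-x^\star$ is a descent direction.

For part 4, the continuous semialgebraic functions $d(x)$ and $\|x-T(x)\|^2$ have the same zeros in the compact set $D$. Łojasiewicz's inequality [5, Corollary 2.6.7] gives $\mu\,d(x)^{p+1}\le\|x-T(x)\|^2$ on $D$ for some $\mu>0$ and $p\ge1$. Now (1) gives (G).

To obtain (L), define
$$\Psi(t):=\sup\big\{\min\{1,\operatorname{dist}(x^\star,\operatorname{lev}_{<f(x)}f)\}:x^\star\in X^\star,\ x\in D,\ d(x)\le t\big\}.$$
This function is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem.

We claim that $\Psi(t)\to0$ as $t\downarrow0$. Otherwise, compactness gives $\varepsilon>0$, solutions $x_n^\star\to x^\star\in X^\star$, and points $w_n\to\bar w\in C$ such that the slice at $w_n$ has distance at least $\varepsilon$ from $x_n^\star$. Since $x^\star$ is not a local minimizer, there is $w$ with $\|w-x^\star\|<\varepsilon/2$ and $f(w)<f_\star\le f(\bar w)$. For large $n$, this point lies in the slice at $w_n$, a contradiction.

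A semialgebraic function tending to zero as $t\downarrow0$ is $O(t^\beta)$ for some $\beta\in(0,1]$ [5, Section 2.6]. This proves (L). ∎

## Appendix B. Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* Both $P_D$ and $T$ are nonexpansive and fix $u$. The first inequality follows from the triangle inequality. Convexity of the squared norm gives
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2+(1-\alpha_k)\big(2v_k\langle g_k,u-x_k\rangle+v_k^2\big).\tag{B.1}$$
For $w\in\operatorname{lev}_{<f(x_k)}f$, we have $\langle g_k,u-x_k\rangle\le\langle g_k,u-w\rangle\le\|u-w\|$. Take the infimum over $w$. ∎

*Proof of Lemma 3.2.* For $x\in D$, (1) and (G) give
$$d(T(x))^2\le\|T(x)-P_C(x)\|^2\le d(x)^2-\mu\,d(x)^{p+1}.$$
Thus $\mu\,d(x)^p\le d(x)$ and $d(T(x))\le d(x)-\frac\mu2d(x)^p$. The function $d$ is convex and $1$-Lipschitz, and $P_D$ does not increase it. With $c:=\frac\mu2(1-\sup_k\alpha_k)$, we obtain
$$d_{k+1}\le d_k-cd_k^p+v_k,\qquad cd_k^p\le d_k.\tag{B.2}$$

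For part 1, put $n:=\lceil k/2\rceil$ and
$$R:=\big((v_n+2\operatorname{diam}(D)/k)/c\big)^{1/p}.$$
Summing (B.2) from $n$ to $k$ shows that $d_i\le R$ for some $i\in[n,k]$. From index $n$ onward, a term exceeding $R$ is followed by one that is no larger. A term at most $R$ is followed by one at most $R+v_n$. Hence $d_k\le R+v_n$, and $v_n=O(v_n^{1/p})$ gives the claim.

For part 2, note that $(d_k-cd_k^p)^{1+\gamma}\le d_k^{1+\gamma}-cd_k^{p+\gamma}$. By (B.2) and the mean value theorem, there is a constant $K$ such that
$$d_{k+1}^{1+\gamma}\le d_k^{1+\gamma}-cd_k^{p+\gamma}+Kv_k(d_k^\gamma+v_k^\gamma).$$
Young's inequality gives $Kv_kd_k^\gamma\le\frac c2d_k^{p+\gamma}+O(v_k^{1+\gamma/p})$. Also, $v_k^{1+\gamma}=O(v_k^{1+\gamma/p})$. Summation yields $\sum_kd_k^{p+\gamma}<\infty$, and the same Young inequality then yields $\sum_kv_kd_k^\gamma<\infty$. ∎

*Proof of Lemma 3.3.* Fix $\xi>f_\star$ and $x^\star\in X^\star$. Put $U:=\operatorname{lev}_{<\xi}f$, and choose $R>0$ with $x^\star+R\mathbf B\subset U$.

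If $x_k\notin U$, then $x^\star+Rg_k$ lies in the slice at $x_k$, so $\langle g_k,x^\star-x_k\rangle\le-R$. By (B.1) and $\sum_kv_k=\infty$, this cannot hold for all large $k$. Thus $x_i\in U$ for infinitely many $i$.

For such $i$, put $t_i:=d_i/(d_i+R)$ and
$$u_i:=(1-t_i)P_C(x_i)+t_ix^\star\in C.$$
Since $(1-t_i)d_i=t_iR$, we have $u_i\in(1-t_i)x_i+t_i(x^\star+R\mathbf B)\subset U$. Moreover, $\|u_i-x_i\|\to0$ along these indices.

For large $k$, let $i\le k$ be the last index with $x_i\in U$. The point $u_i$ lies in the slice at each $x_l$ with $i<l\le k$. Lemma 3.1 gives
$$\|x_k-u_i\|^2\le(\|x_i-u_i\|+v_i)^2+\sum_{l>i}v_l^2,$$
and the right side tends to zero as $k\to\infty$.

Every weak sequential cluster point therefore lies in the closed convex set $C\cap\{f\le\xi\}$. Since $\xi>f_\star$ was arbitrary, it lies in $X^\star$. Apply Proposition 2.2. ∎

## Appendix C. Proofs of Lemmas 4.1 and 4.4

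*Proof of Lemma 4.1.* Consider indices with $v_k\le1$, and put $\eta_k:=v_k^{1/p}\in[v_k,1]$. The function
$$G_k(y):=y+(1-\alpha_k)(c_kv_k-\varphi(y+c_kv_k))$$
is nondecreasing on $[-1,1]$. For $y\le\eta_k$, we have $\varphi(y+c_kv_k)\le2^{-p-2}(2\eta_k)^p=v_k/4$. Hence
$$G_k(y)\ge y+(1-\alpha_k)v_k/4\qquad(-1\le y\le\eta_k).$$

If $y_k<\eta_k$ for all large $k$, the projection in (4) is eventually inactive, and this inequality forces $y_k\to\infty$. That is impossible, so $y_k\ge\eta_k$ at some large index. Then $y_{k+1}\ge\min\{1,G_k(\eta_k)\}\ge\eta_k\ge\eta_{k+1}$, and induction finishes the proof. ∎

*Proof of Lemma 4.4.* Let $Q$ be the derivative of $A/\lambda$ at a point with $y>0$, and let $\xi=(\zeta,\eta)\in\mathbb R^n\times\mathbb R$. Then
$$Q\xi=\big(\varepsilon(y^r\zeta+y^qF'\zeta+\eta b),\ py^{p-1}\eta\big),\qquad b:=ry^{r-1}z+qy^{q-1}F(z).$$
Since $r>q$, there is $K>0$ with $\|b\|\le Ky^{q-1}$ on $\mathbf B\times(0,Y]$. The identity $2(q-1)=r+(p-1)$ gives
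$$Ky^{q-1}\|\zeta\||\eta|\le\tfrac12y^r\|\zeta\|^2+\tfrac12K^2y^{p-1}\eta^2.$$
For $\varepsilon\le K^{-2}$, skew-symmetry of $F'$ therefore yields
$$\langle Q\xi,\xi\rangle\ge\tfrac12\big(\varepsilon y^r\|\zeta\|^2+y^{p-1}\eta^2\big).$$

On the other hand, $r>q>p$ and $y\le Y$ give $\|Q\xi\|^2\le K'(y^{2q}\|\zeta\|^2+y^{2p-2}\eta^2)$ for a constant $K'$. Since $2q>r$ and $p\ge1$, it follows that $\|Q\xi\|^2\le K''\langle Q\xi,\xi\rangle$ for a constant $K''$.

For $\lambda\le1/K''$, this gives $\|\xi-2\lambda Q\xi\|\le\|\xi\|$. Integration along segments proves nonexpansivity for $y>0$, and continuity extends it to $y=0$. ∎
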